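# Lipschitz Decoding with Asymptotically Optimal Error under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the restricted isometry condition $\delta_{2s}\le\delta<1/\sqrt2$, we construct a decoder which solves four convex programs, does not use the noise level, and strengthens the guarantees known for $\ell_1$ minimization in two ways. It is globally Lipschitz, with a constant depending only on $\delta$. Its error is also within a factor $1+o(1)$, as $\delta\to0$, of the best that any decoder can guarantee under this condition. Minimizing the $\ell_1$ norm has neither property.

**Résumé**

**Décodage lipschitzien d'erreur asymptotiquement optimale.** Sous la condition $\delta_{2s}\le\delta<1/\sqrt2$, nous construisons par optimisation convexe un décodeur qui n'utilise pas le niveau du bruit. Sa constante de Lipschitz ne dépend que de $\delta$, et son erreur est asymptotiquement optimale parmi tous les décodeurs lorsque $\delta\to0$. La minimisation $\ell_1$ ne possède aucune de ces deux propriétés.

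## 1. Introduction

Let $\Phi$ be a real $m\times n$ matrix, and consider data

$$y=\Phi x+z, \tag{1}$$

where $x\in\mathbb R^n$ is close to a sparse vector and $z$ is an arbitrary perturbation. A *decoder* is any map from $\mathbb R^m$ to $\mathbb R^n$. The standard one takes a bound $\varepsilon\ge\|z\|_2$ and returns a solution $x^\star$ of

$$\min_{w}\ \|w\|_1\qquad\text{subject to}\qquad\|y-\Phi w\|_2\le\varepsilon. \tag{2}$$

We write $x_s$ for a vector obtained by keeping $s$ entries of $x$ of largest magnitude and deleting the others.

**Definition 1.1** *The isometry constant $\delta_k$ of $\Phi$ is the least $\delta$ such that $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ whenever $v$ is $k$-sparse, that is, has at most $k$ nonzero entries.*

Candès [6] proved that $\delta_{2s}<\sqrt2-1$ implies

$$\|x^\star-x\|_2\le C_0\,s^{-1/2}\|x-x_s\|_1+C_1\varepsilon, \tag{3}$$

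along with an $\ell_1$ estimate for noiseless data. Cai and Zhang [5] reached $\delta_{2s}<1/\sqrt2$, which is the limit for (2) by the examples of Davies and Gribonval [10]. The same range is known for the robust null space property [14] and for the Lasso tuned to the noise [15]. Knowledge of $\varepsilon$ can be avoided by using the square-root Lasso [2,13].

Two questions remain. The first is how small the right side of (3) can be made if we are free to choose the decoder. The second concerns stability: when $x$ is not exactly sparse, (3) allows a tiny change in the data to move the reconstruction by as much as the whole approximation error. Our main result addresses both.

**Theorem 1.1 (Accurate and Lipschitz recovery)** *Let $0<\delta<1/\sqrt2$ and $\delta_{2s}\le\delta$. There is a decoder $\Delta$, built from $\Phi,s,\delta$ alone and evaluated by solving four convex programs, such that for all $x$ and $z$ the vector $\hat x=\Delta(\Phi x+z)$ obeys*

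$$\|\hat x-x\|_2\le K\Big(\|z\|_2^2+\frac{2\delta}{2s-1}\,\|x-x_s\|_1^2\Big)^{1/2} \tag{4}$$

*and*

$$\|\hat x-x\|_1\le L\big(\|x-x_s\|_1+\sqrt s\,\|z\|_2\big). \tag{5}$$

*Moreover, for all $y,y'\in\mathbb R^m$,*

$$\|\Delta(y)-\Delta(y')\|_2\le L\,\|y-y'\|_2. \tag{6}$$

*The constants $K$ and $L$ depend only on $\delta$, and $K=1+O(\delta^{1/4})$ as $\delta\to0$.*

The four programs are explicit second-order cone programs of polynomial size. As with (2), we regard them as solved exactly.

The expression in (4) is the right one for every sparsity level and every balance between its two terms.

**Theorem 1.2 (Lower bound for all decoders)** *Let $s\ge1$ and $0<\delta<1$. There is a matrix with $m<n$ and $\delta_{2s}\le\delta$ with the following property. For every decoder $\Delta$ and all $\sigma,\varepsilon\ge0$, there are $x,z$ with $\|x-x_s\|_1\le\sigma$, $\|z\|_2\le\varepsilon$ and*

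$$\|\Delta(\Phi x+z)-x\|_2^2\ge\varepsilon^2+\frac{2\delta}{2s-1}\,\sigma^2 .$$

Thus a decoder with unlimited computing power, which is told $\sigma$ and $\varepsilon$, gains at most a factor $1+o(1)$ over ours in the worst case. No sharper analysis of (2) could lead to the same conclusions.

**Proposition 1.3 (Limits of $\ell_1$ minimization)** *Let $s\ge1$ and $0<\delta<1$.*

*(i) If (3) holds for all matrices with $\delta_{2s}\le\delta$, then $C_0\ge2\sqrt{\delta/(1+3\delta)}$ and $C_1\ge2/\sqrt{1+\delta}$.*

*(ii) For every odd $n\ge s(1+\delta)/\delta$, there is a matrix with $\delta_{2s}\le\delta$ for which any solution map $y\mapsto x^\star$ of (2), with any fixed $\varepsilon\ge0$, has Lipschitz constant at least $\sqrt{n/(1+\delta)}$.*

As $\delta\to0$, (4) therefore improves on the best possible constants for (2) by a factor of at least $2$ in the noise term and at least $2\sqrt{1-1/(2s)}$ in the other term. If (6) is not required, the optimal constants are approached faster.

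**Theorem 1.4 (Explicit constants)** *Under the hypotheses of Theorem 1.1, a decoder which solves two convex programs and does not use the noise level achieves*

$$\|\hat x-x\|_2\le K_0\sqrt{\frac{2\delta}{2s-1}}\;\|x-x_s\|_1+K_1\|z\|_2, \tag{7}$$

*where $K_0$ and $K_1$, given in (20), are both $1+O(\delta)$.*

For $\delta=0.01$, the bound (7) is at most $0.17\,s^{-1/2}\|x-x_s\|_1+1.51\|z\|_2$, whereas (2) requires $C_0>0.19$ and $C_1>1.99$. The gain in the size of the constants is confined to small $\delta$, and we do not determine their best values at a fixed $\delta$. The Lipschitz property (6) holds on the whole range.

The closest precedent for (6) is due to Cohen, DeVore, Petrova and Wojtaszczyk [8], who obtain Lipschitz decoders from Kirszbraun's extension theorem. That argument also gives the noise constant $(1-\delta)^{-1/2}$ for sparse signals, but it provides no efficient way to evaluate the decoder. For the Lasso, Lipschitz estimates depending on the active columns appear in [3]. To our knowledge, a dimension-free global estimate for a tractable decoder in this range is new. As for (4), the order $\sqrt\delta$ of the approximation term already follows from (3) and the inequality $\delta_{js}\le j\delta_{2s}$ of [11]. The contribution here is the exact leading behavior, attained for both terms at once.

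## 2. Proofs

Put

$$e(x)=s^{-1/2}\|x-x_s\|_1,\qquad d_y(x)=e(x)+\|y-\Phi x\|_2,\qquad \mu=\frac{2\delta}{2s-1}.$$

The decoder is built in four steps. We first compute a Lipschitz substitute for $\inf_x d_y(x)$. We use it to tune a program whose solution is Lipschitz and accurate up to a constant factor. We then sparsify, and a final correction brings the constant close to one.

Until the proof of Theorem 1.2, we assume the hypotheses of Theorem 1.1. The letter $C$ denotes quantities which depend only on $\delta$ and stay bounded as $\delta\to0$. We set

$$\kappa=1-\sqrt2\,\delta,\qquad A=1+2\delta/\kappa,\qquad B=2\sqrt{1+\delta}/\kappa^2,$$

so that $1\le A\le B$ and $B\ge2$.

Let $\|q\|_{(s)}=\|q_s\|_2$, and let $\|\cdot\|_*$ be the dual norm, which is the $s$-support norm of [1]. Then

$$\max\big(\|h\|_2,\ s^{-1/2}\|h\|_1\big)\le\|h\|_*\le\|h_s\|_2+e(h). \tag{8}$$

For the first inequality, test against $h/\|h\|_2$ and $s^{-1/2}\operatorname{sgn}h$. For the second, sort $h$ and $q$ by decreasing magnitude, and note that if $\|q\|_{(s)}\le1$, the entries of $q$ beyond the $s$th have magnitude at most $s^{-1/2}$.

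By Definition 1.1, $|\langle(\Phi^*\Phi-I)v,v'\rangle|\le\delta\|v\|_2\|v'\|_2$ whenever the supports of $v$ and $v'$ together have at most $2s$ elements. We also have

$$\|\Phi^*r\|_{(s)}\le\sqrt{1+\delta}\,\|r\|_2,\quad\ \|\Phi h\|_2\le\sqrt{1+\delta}\,\|h\|_*,\quad\ \|(\Phi^*\Phi-I)h\|_{(s)}\le\delta\|h\|_*. \tag{9}$$

The first bound is immediate and the second is its dual. The third holds because $\|(\Phi^*\Phi-I)v\|_{(s)}\le\delta$ for every $s$-sparse unit vector $v$.

Our first lemma is a form of the known robust null space property [5,14]. We prove it to fix the constants.

**Lemma 2.1** *For all $w,x\in\mathbb R^n$,*

$$\|w-x\|_*\le A\big(s^{-1/2}(\|w\|_1-\|x\|_1)+2e(x)\big)+B\|\Phi(w-x)\|_2 .$$

*Proof.* Let $h=w-x$, $a=\|h_s\|_2$ and $D=e(h)-a$. By [5, Lemma 1.1], a vector with $\ell_\infty$ norm at most $t$ and $\ell_1$ norm at most $st$ is a convex combination of $s$-sparse vectors supported within its support and with $\ell_\infty$ norm at most $t$. Taking $t=(a+D_+)/\sqrt s$, we write $h-h_s=\sum\lambda_iv_i$ with $\|v_i\|_2\le a+D_+$. Then $\|h_s+v_i\|_2\le\sqrt2\,a+D_+$, so

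$$\sqrt{1+\delta}\;a\|\Phi h\|_2\ge\sum_i\lambda_i\langle\Phi h_s,\Phi(h_s+v_i)\rangle\ge a^2-\delta a(\sqrt2\,a+D_+).$$

Hence $\kappa a\le\delta D_++\sqrt{1+\delta}\,\|\Phi h\|_2$. It follows that

$$\kappa a\le\delta D+\kappa^{-1}\sqrt{1+\delta}\,\|\Phi h\|_2 .$$

This is clear if $D\ge0$. If $D<0$, use $\kappa a-\delta D\le(\kappa+\delta)a\le a\le\kappa^{-1}\sqrt{1+\delta}\,\|\Phi h\|_2$.

Now (8) gives $\|h\|_*\le2a+D\le AD+B\|\Phi h\|_2$. Finally, if $S$ is the support of $x_s$, then

$$\sqrt s\,D\le\|h_{S^c}\|_1-\|h_S\|_1\le\|w\|_1-\|x\|_1+2\|x_{S^c}\|_1. \qquad\square$$

The first step uses the fact that optimal values can be Lipschitz even when minimizers are not. Define

$$f_y(w)=As^{-1/2}\|w\|_1+(B+1)\|y-\Phi w\|_2,$$

$$g_y(w)=f_y(w)-d_y(w)=s^{-1/2}\big((A-1)\|w\|_1+\|w_s\|_1\big)+B\|y-\Phi w\|_2 .$$

Both functions are convex and coercive, since $w\mapsto\|w_s\|_1$ is a norm. Let $x^\circ$ minimize $f_y$, and put

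$$\theta(y)=\min f_y-\min g_y .$$

**Lemma 2.2** *The function $\theta$ is $(2B+1)$-Lipschitz. For every $x$,*

$$d_y(x^\circ)\le\theta(y)\le(2B+1)\,d_y(x), \tag{10}$$

$$\|x^\circ-x\|_*\le2A\,e(x)+(2B+1)\|y-\Phi x\|_2 . \tag{11}$$

*Proof.* The two minima are Lipschitz in $y$ with constants $B+1$ and $B$. The lower bound in (10) follows from $\min g_y\le g_y(x^\circ)$. By Lemma 2.1, every $w$ satisfies

$$\|w-x\|_*+\|y-\Phi w\|_2\le f_y(w)-f_y(x)+2A\,e(x)+(2B+1)\|y-\Phi x\|_2 .$$

Taking $w=x^\circ$ gives (11). Since $e(w)\le e(x)+\|w-x\|_*$, the same inequality gives $g_y(w)\ge f_y(x)-(2B+1)d_y(x)$ for all $w$. This implies the upper bound in (10). $\square$

For the second step we split the unknown into a sparse part $v$ and a quadratically penalized part $u$. A splitting of this kind underlies the lava estimator [7]. Here $u$ also carries an $\ell_1$ penalty, slightly smaller than that of $v$. Set

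$$\eta=\frac1{70B^2},\qquad \mathcal M(v,u)=\big(\Phi(v+u),\ \eta u,\ \eta^2\Phi u\big),\qquad P(v,u)=\frac{\|v\|_1+(1-\eta)\|u\|_1}{\sqrt s}.$$

If $\theta(y)>0$, let $(v,u)$ solve

$$\min_{v,u}\ \|(y,0,0)-\mathcal M(v,u)\|_2^2+2\theta(y)P(v,u), \tag{12}$$

and put $W(y)=v+u$. If $\theta(y)=0$, put $W(y)=x^\circ$.

**Lemma 2.3** *For all $x,y,y'$,*

$$\|W(y)-x\|_*\le C\,d_y(x), \tag{13}$$

$$\|W(y)-W(y')\|_2+\|\Phi W(y)-\Phi W(y')\|_2\le C\|y-y'\|_2 . \tag{14}$$

*Proof.* Suppose that $\theta=\theta(y)>0$, and let $R=(y,0,0)-\mathcal M(v,u)$ be the residual in (12). Fix any $\bar x$ with $d_y(\bar x)\le2\theta$, and let $S$ be the support of $\bar x_s$. Put

$$X=\|W(y)-\bar x\|_*+s^{-1/2}\|u_{S^c}\|_1 .$$

We claim that

$$X\le30B^2\theta,\qquad\|R\|_2\le6B\theta,\qquad|\operatorname{supp}v\setminus S|\le s/2. \tag{15}$$

Let $Z=s^{-1/2}(\|v\|_1+\|u\|_1-\|\bar x\|_1)$. From $\|v\|_1+\|u\|_1\ge\|(v+u)_S\|_1+\|u_{S^c}\|_1$ we get

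$$s^{-1/2}\|u_{S^c}\|_1\le Z+e(\bar x)+\|W(y)-\bar x\|_* .$$

Lemma 2.1 gives

$$\|W(y)-\bar x\|_*\le AZ+2Ae(\bar x)+B\|y-\Phi\bar x\|_2+B\|R\|_2 .$$

Together, these show that

$$X\le(2A+1)Z+10B\theta+2B\|R\|_2 .$$

Next, compare $(v,u)$ with $(\bar x,0)$ in (12). Since $\eta s^{-1/2}\|u\|_1\le\eta\|u\|_2+\eta X\le\|R\|_2+\eta X$, we obtain

$$\|R\|_2^2+2\theta Z\le4\theta^2+2\theta\|R\|_2+2\eta\theta X .$$

Write $\rho=\|R\|_2/\theta$ and eliminate $Z$, using $3\le2A+1\le3B$ and $(2A+1)\eta\le1/2$. The result is $X/\theta\le32B+10B\rho-3\rho^2$. Therefore

$$X/\theta+\rho^2\le32B+\tfrac{25}2B^2\le30B^2,$$

which proves the first two parts of (15).

The optimality condition for (12) is $\mathcal M^*R\in\theta\,\partial P(v,u)$. With $r=y-\Phi(v+u)$, we have

$$\mathcal M^*R=\big(\Phi^*r,\ \Phi^*r-\eta^2u-\eta^4\Phi^*\Phi u\big).$$

If $v_i\ne0$, the $i$th entry of the first component has magnitude $\theta/\sqrt s$, while that of the second has magnitude at most $(1-\eta)\theta/\sqrt s$. Thus

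$$\eta\theta/\sqrt s\le\eta^2|u_i|+\eta^4|(\Phi^*\Phi u)_i| .$$

Sum this over any set $U\subset\operatorname{supp}v\setminus S$ with $|U|\le s$. By (9) and $\eta^2\|\Phi u\|_2\le\|R\|_2$,

$$|U|\,\eta\theta/\sqrt s\le\eta^2\sqrt s\,\big(X+\sqrt2\,\|R\|_2\big)\le35B^2\eta^2\sqrt s\,\theta .$$

So every such $U$ has at most $s/2$ elements, and (15) follows.

To prove (13), apply (15) with $\bar x=x^\circ$ and use (10) and (11). When $\theta(y)=0$, (11) alone suffices.

To prove (14), order the two points so that $\theta=\theta(y)\le\theta'=\theta(y')$, and let $x^\circ$ minimize $f_y$. If $\|y-y'\|_2\ge\theta$, then $d_y(x^\circ)$ and $d_{y'}(x^\circ)$ are both at most $2\|y-y'\|_2$. In that case (14) follows from (13), (8) and (9).

Otherwise $\theta>0$, $d_y(x^\circ)\le\theta$ and $d_{y'}(x^\circ)\le2\theta'$. Hence (15) applies at both points with the same set $S$, and $v-v'$ is $2s$-sparse. Let $Q=\mathcal M(v-v',u-u')$. Monotonicity of $\partial P$ gives $\langle R/\theta-R'/\theta',Q\rangle\ge0$. Multiplying by $\theta'$ and using $R-R'=(y-y',0,0)-Q$, we find

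$$\|Q\|_2\le\|y-y'\|_2+|\theta'-\theta|\,\|R\|_2/\theta\le C\|y-y'\|_2 .$$

The three components of $Q$ control $\Phi W(y)-\Phi W(y')$, $u-u'$ and $\Phi(u-u')$, and therefore also $\Phi(v-v')$. Since $v-v'$ is $2s$-sparse, $\|v-v'\|_2\le(1-\delta)^{-1/2}\|\Phi(v-v')\|_2$. This proves (14). $\square$

The third step produces an approximation in the norm

$$\Gamma(p)=\big(\|p\|_1^2+2s\|p\|_2^2\big)^{1/2}\le\|p\|_1+s\|p\|_\infty . \tag{16}$$

Fix an integer $\ell\ge1$. With the convention that $b_k=b$ for $k\ge n$, define

$$t(b)=\frac{\|b_{2\ell s}\|_1-\|b_{\ell s}\|_1}{\ell s},$$

and let $T(b)$ be obtained by applying the soft threshold $\xi\mapsto\operatorname{sgn}(\xi)(|\xi|-t(b))_+$ to each entry of $b$.

**Lemma 2.4** *The vector $T(b)$ is $2\ell s$-sparse. For all $b$ and $x$,*

*(a) $\|T(b)-T(x)\|_2\le8\sqrt\ell\,\|b-x\|_{(s)}$;*

*(b) $\Gamma(x-T(b))\le(1+2/\ell)\|x-x_s\|_1+20\,\ell\sqrt s\,\|b-x\|_{(s)}$;*

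*(c) $\Gamma(x-b_{2s})\le\|x-x_s\|_1+\sqrt{56s}\,\|b-x\|_{(s)}$.*

*Proof.* The level $t(b)$ is the average of the magnitudes of ranks $\ell s+1,\dots,2\ell s$, which gives the sparsity. Let $q=b-x$. Then

$$|t(b)-t(x)|\le\frac{\|q_{2\ell s}\|_1+\|q_{\ell s}\|_1}{\ell s}\le3s^{-1/2}\|q\|_{(s)} .$$

Soft thresholding is $1$-Lipschitz in both its argument and its level, and $T(b)-T(x)$ has at most $4\ell s$ nonzero entries. This gives (a), and also

$$\Gamma(T(b)-T(x))\le\sqrt{6\ell s}\cdot8\sqrt\ell\,\|q\|_{(s)}\le20\,\ell\sqrt s\,\|q\|_{(s)} .$$

The vector $p=x-T(x)$ satisfies $\|p\|_\infty\le t(x)\le\|x-x_s\|_1/(\ell s)$ and $\|p\|_1\le\|x-x_s\|_1+s\,t(x)$. Now (16) gives (b).

For (c), let $U$ and $V$ be the sets of positions kept in $x_{2s}$ and $b_{2s}$, and choose a bijection $\pi:U\setminus V\to V\setminus U$. For $i\in U\setminus V$ we have $|x_i|\le|x_{\pi(i)}|+|q_i|+|q_{\pi(i)}|$. Hence $|x-b_{2s}|$ is bounded entrywise by a rearrangement of $|x-x_{2s}|$ plus a vector $\tilde q$, equal to $|q_i|$ on $V$, to $|q_i|+|q_{\pi(i)}|$ on $U\setminus V$, and to zero elsewhere. We have $\|\tilde q\|_1\le6\sqrt s\,\|q\|_{(s)}$ and $\|\tilde q\|_2^2\le10\|q\|_{(s)}^2$, so $\Gamma(\tilde q)\le\sqrt{56s}\,\|q\|_{(s)}$. Finally, (16) gives $\Gamma(x-x_{2s})\le\|x-x_s\|_1$. $\square$

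As in iterative thresholding [4], we will apply this lemma after a gradient step. If $y=\Phi x+z$ and $b=w+\Phi^*(y-\Phi w)$, then $b-x=\Phi^*z-(\Phi^*\Phi-I)(w-x)$. By (9),

$$\|b-x\|_{(s)}\le\sqrt{1+\delta}\,\|z\|_2+\delta\|w-x\|_* . \tag{17}$$

The last step minimizes a strongly convex majorant of the squared residual. Majorants of this sort are familiar from [9]. Ours is adapted to the column norms, which is what produces the constant $\mu$. Let $\phi_i$ be the columns of $\Phi$, put $\beta_i=(1+\delta-\|\phi_i\|_2^2)^{1/2}$, and define the convex function

$$\psi(p)=\|p\|_2^2+\frac1{1+\delta}\Big(\delta\|\Phi p\|_2^2+\frac{(\sum_i\beta_i|p_i|)^2}{2s-1}+\delta\mu\|p\|_1^2\Big).$$

For $r\in\mathbb R^m$, let $\hat p(r)$ be the minimizer of $\psi(p)-2\langle r,\Phi p\rangle$.

**Lemma 2.5** *The map $\hat p$ is Lipschitz with constant $\sqrt{(1+\delta)/(4\delta)}$. If $y=\Phi x+z$, $c\in\mathbb R^n$ and $\hat x=c+\hat p(y-\Phi c)$, then*

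$$\|\hat x-x\|_2^2+\frac{\delta\mu}{1+\delta}\|\hat x-c\|_1^2\le\|z\|_2^2+\mu\,\Gamma(x-c)^2 . \tag{18}$$

*Proof.* We use Oliveira's transfer principle [12, Lemma 5.1] in the following form. If the quadratic form of a symmetric matrix $H$ is nonnegative on $2s$-sparse vectors, then for every $p$,

$$\langle Hp,p\rangle\ge-\frac{\Sigma^2}{2s-1},\qquad\Sigma=\sum_i\sqrt{H_{ii}}\,|p_i| .$$

To recall its proof, we may assume that $p\ne0$ and, by a limiting argument, that all $H_{ii}>0$. Choose $i$ with probability $\pi_i=\sqrt{H_{ii}}|p_i|/\Sigma$, and form the vector whose only nonzero entry is $p_i/\pi_i$, in position $i$. The sum of $2s$ independent copies is $2s$-sparse. The expected value of the quadratic form at this sum is $2s\Sigma^2+2s(2s-1)\langle Hp,p\rangle$, which must be nonnegative.

Apply the principle to $(1+\delta)I-\Phi^*\Phi$ and to $\Phi^*\Phi-(1-\delta)I$. With $\alpha_i=(2\delta-\beta_i^2)^{1/2}$, this gives

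$$-\frac{(\sum\beta_i|p_i|)^2}{2s-1}\le(1+\delta)\|p\|_2^2-\|\Phi p\|_2^2\le2\delta\|p\|_2^2+\frac{(\sum\alpha_i|p_i|)^2}{2s-1}.$$

The triangle inequality in the plane shows that $(\sum\alpha_i|p_i|)^2+(\sum\beta_i|p_i|)^2\le2\delta\|p\|_1^2$. Consequently,

$$\frac{\delta\mu}{1+\delta}\|p\|_1^2\le\psi(p)-\|\Phi p\|_2^2\le\frac{2\delta}{1+\delta}\|p\|_2^2+\mu\|p\|_1^2\le\mu\,\Gamma(p)^2 . \tag{19}$$

The vector $\hat p=\hat p(r)$ minimizes $F_r(p)=\|r-\Phi p\|_2^2+\psi(p)-\|\Phi p\|_2^2$. This function remains convex after subtracting $\|p\|_2^2+\frac\delta{1+\delta}\|\Phi p\|_2^2$. Thus, for all $p$,

$$F_r(p)\ge F_r(\hat p)+\|p-\hat p\|_2^2+\frac{\delta}{1+\delta}\|\Phi(p-\hat p)\|_2^2 .$$

Take $r=y-\Phi c$ and $p=x-c$, so that $r-\Phi p=z$. Bounding $F_r(p)$ above and $F_r(\hat p)$ below by (19) yields (18).

Finally, let $h=\hat p(r)-\hat p(r')$. Add the last display for $r$ at $p=\hat p(r')$ to the one for $r'$ at $p=\hat p(r)$. We get

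$$\|h\|_2^2\le\langle r-r',\Phi h\rangle-\frac\delta{1+\delta}\|\Phi h\|_2^2\le\frac{1+\delta}{4\delta}\|r-r'\|_2^2 . \qquad\square$$

*Proof of Theorem 1.1.* Take $\ell=\lceil\delta^{-1/4}\rceil$ and define

$$b=W(y)+\Phi^*(y-\Phi W(y)),\qquad c=T(b),\qquad\Delta(y)=c+\hat p(y-\Phi c).$$

The four programs are the two which define $\theta$, the program (12), and the one which defines $\hat p$.

Let $\sigma=\|x-x_s\|_1$ and $E=(\|z\|_2^2+\mu\sigma^2)^{1/2}$. Since $\delta\le\mu s\le2\delta$, we have $\delta\,e(x)\le E$. So (13) and (17) give $\|b-x\|_{(s)}\le CE$, and Lemma 2.4(b) gives

$$\sqrt\mu\,\Gamma(x-c)\le\sqrt\mu\,\sigma+\big(2/\ell+C\ell\sqrt\delta\big)E .$$

The right side of (18) is therefore at most $K^2E^2$, where

$$K=1+2/\ell+C\ell\sqrt\delta=1+O(\delta^{1/4}).$$

This proves (4). It also shows that $\|x-c\|_1\le KE/\sqrt\mu$ and $\|\hat x-c\|_1\le\sqrt{(1+\delta)/\delta}\;KE/\sqrt\mu$. Since $E/\sqrt\mu\le\sigma+\sqrt{s/\delta}\,\|z\|_2$, we obtain (5).

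For (6), the bounds (14) and (9) give $\|b-b'\|_{(s)}\le C\|y-y'\|_2$. By Lemma 2.4(a), $\|c-c'\|_2\le C\sqrt\ell\,\|y-y'\|_2$. Splitting $c-c'$ into $4\ell$ disjointly supported $s$-sparse vectors gives $\|\Phi(c-c')\|_2\le\sqrt{4\ell(1+\delta)}\,\|c-c'\|_2$. The Lipschitz bound in Lemma 2.5 completes the proof. $\square$

*Proof of Theorem 1.4.* Take $b=x^\circ+\Phi^*(y-\Phi x^\circ)$, $c=b_{2s}$ and $\hat x=c+\hat p(y-\Phi c)$. Put $B'=\sqrt{1+\delta}+(2B+1)\delta$. By (11), (17) and Lemma 2.4(c),

$$\Gamma(x-c)\le(1+15A\delta)\|x-x_s\|_1+\sqrt{56s}\,B'\|z\|_2 .$$

Insert this in (18), and use $\mu s\le2\delta$ and the triangle inequality in the plane. This gives (7) with

$$K_0=1+15A\delta,\qquad K_1=\big(1+112\,\delta B'^2\big)^{1/2}. \tag{20}$$

$\square$

*Proof of Theorem 1.2.* Let $N=\lceil1/\mu+1/2\rceil$. Then $N>s$, so $N\ge2$ and

$$(N-s)^2\le(N-1)^2\le N(N-3/2)<N/\mu .$$

Choose an integer $J\ge2$ such that $(1-1/J)N\ge\mu(N-s)^2$. Divide $n=JN$ coordinates into $J$ groups of size $N$, with indicator vectors $\mathbf 1_j$, and let $\mathbf 1=\sum_j\mathbf 1_j$. With $\gamma=1/(2N-1)$, put

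$$G=(1+\gamma)\Big(I-\frac1N\sum_j\mathbf 1_j\mathbf 1_j^*\Big)+\gamma\,\mathbf 1\mathbf 1^* .$$

This matrix is positive semidefinite and annihilates every $\mathbf 1_j-\mathbf 1_{j'}$. We may therefore write $G=\Phi^*\Phi$ with $m<n$. Its diagonal entries equal $1$ and its other entries equal $\pm\gamma$. By Gershgorin's theorem, $\delta_{2s}\le(2s-1)\gamma\le\delta$.

Let $t=\sigma/(N-s)$, and for each $j$ fix a coordinate vector $a_j$ supported in the $j$th group. Choose $j$ and a sign $\omega$ independently and uniformly, and set

$$x=t\mathbf 1_j+\omega\varepsilon a_j,\qquad z=-\omega\varepsilon\,\Phi a_j .$$

Then $\|z\|_2=\varepsilon$. At most one entry of $x$ exceeds $t$ in magnitude, so $\|x-x_s\|_1\le t(N-s)=\sigma$. The data $y=t\Phi\mathbf 1_j$ depend on neither $j$ nor $\omega$. Hence

$$\mathbb E\|\Delta(y)-x\|_2^2\ge\mathbb E\|x\|_2^2-\|\mathbb Ex\|_2^2=\varepsilon^2+(1-1/J)Nt^2\ge\varepsilon^2+\mu\sigma^2 ,$$

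and some choice of $j$ and $\omega$ has the required property. $\square$

*Proof of Proposition 1.3.* For odd $n=2k+1\ge s(1+\delta)/\delta$, choose an $(n-1)\times n$ matrix with $\Phi^*\Phi=(1+\delta)(I-\mathbf 1\mathbf 1^*/n)$. Scaled projections with a one-dimensional kernel are also the examples used in [10]. The Cauchy–Schwarz inequality gives $\delta_{2s}\le\delta$. For $y=\Phi x$ and $\varepsilon=0$, the unique solution of (2) is

$$x^\star=x-\operatorname{median}(x)\,\mathbf 1 .$$

For (i), take the smallest such $n$, so that $n\le s(1+3\delta)/\delta$. Let $x$ consist of $k+1$ ones and $k$ zeros. The error is $\sqrt n$, while $\|x-x_s\|_1\le n/2$. Thus $C_0\ge2\sqrt{s/n}\ge2\sqrt{\delta/(1+3\delta)}$. Next, take a $1$-sparse $x$ with $\|\Phi x\|_2=2\varepsilon>0$, and $z=-\Phi x/2$. Then $x^\star=0$, and the error is at least $2\varepsilon/\sqrt{1+\delta}$.

For (ii), let $x$ have $k$ entries equal to $2$, $k$ entries equal to $-2$ and one zero. Obtain $x'$ by changing the zero to $1$. The data $y=\Phi x$ and $y'=\Phi x'$ are at distance $\sqrt{(1+\delta)(n-1)/n}$, and the corresponding solutions are at distance $\sqrt{n-1}$. This settles the case $\varepsilon=0$.

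For $\varepsilon>0$, the vector $x^\star(\tau y)/\tau$ solves (2) with data $y$ and tolerance $\varepsilon/\tau$. By compactness and uniqueness, it converges to the noiseless solution as $\tau\to\infty$. The same holds for $y'$, so the lower bound persists. $\square$

## References

[1] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *Adv. Neural Inf. Process. Syst.*, 25, 2012.

[2] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98, 2011.

[3] A. Berk, S. Brugiapaglia, and T. Hoheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. *SIAM J. Math. Data Sci.*, 5, 2023.

[4] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27, 2009.

[5] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60, 2014.

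[6] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math. Acad. Sci. Paris*, 346, 2008.

[7] V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

[8] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22, 2022.

[9] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57, 2004.

[10] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inform. Theory*, 55, 2009.

[11] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26, 2009.

[12] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

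[13] H. B. Petersen and P. Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. *Inf. Inference*, 11, 2022.

[14] S. Ranjan and M. Vidyasagar. Tight performance bounds for compressed sensing with conventional and group sparsity. arXiv:1606.05889.

[15] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
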